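\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\j}{{\bf j}}
\renewcommand{\L}{{\bf L}}
\newcommand{\Lt}{{\bf L}_{\rm tan}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\n}{{\bf n}}
\newcommand{\B}{{\bf B}}
\newcommand{\rr}{{\bf r}}
\newcommand{\w}{{\bf w}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\pv}{\mathrm{p.v.}\!}

\title{Two-sided bounds for the magnetic force\\ on a stellarator current sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
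\maketitle

\begin{abstract}
High-field stellarator coils carry large magnetic loads, and coil optimization
codes now penalize the force $\L(\j)$ that a surface current $\j$ exerts on
itself. Robin and Volpe defined this force and bounded its $L^p$ norm by the
squared $H^1$ norm of $\j$. Classical potential theory allows $L^{2p}$ in place
of $H^1$. Here we prove the converse estimate. On every smooth closed surface,
and for every $5/4\le p<\infty$, divergence-free currents satisfy
$c\,\|\j\|_{L^{2p}}^2\le\|\L(\j)\|_{L^p}\le C\,\|\j\|_{L^{2p}}^2$.
Moreover, a divergence-free current in $L^{5/2}$ has its force in $L^p$ if and
only if it lies in $L^{2p}$. The lower bound is false for $p=1$, and the range
$1<p<5/4$ is left open. The proof rests on a new inequality for the planar
Riesz transform, which takes the place of Cotlar's identity. As an application,
both force objectives used by Robin and Volpe have minimizers, whenever they
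are finite somewhere, without any regularizing term.
\end{abstract}

\section{Introduction}

A standard first step in the design of stellarator coils is to replace them by
a current sheet $\j$ on a Coil Winding Surface (CWS). The sheet is then
adjusted to produce a target field on the plasma boundary. This inverse problem
is ill-posed, and {\tt REGCOIL} \cite{Landreman} stabilizes it with a penalty
on $\int|\j|^2$.

At high field, mechanical loads must be taken into account as well. The field
jumps across the sheet, so the Laplace force $\L(\j)$ has to be defined by a
limit. Robin and Volpe \cite[Theorem 1]{RV} proved that, for $H^1$ currents on
a smooth torus, this limit exists in $L^p$ for all finite $p$ and comes from a
continuous bilinear map, for which they gave a formula. Their force has since
been used in other winding surface codes \cite{Fu}. They observed numerically
that penalizing the force also regularizes the current. They also pointed out
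that the existence of minimizers was unclear, and added an $H^1$ penalty.

The best upper bound comes from the theory of layer potentials \cite{FJR,HMT},
which gives $\|\L(\j)\|_{p}\le C\|\j\|_{2p}^2$, even on rather rough surfaces.
The linear Biot--Savart operator of a CWS is studied further in \cite{Gerner}.
In the other direction, the only general bound that we know of is the virial
theorem \cite{CF}. It shows that the force controls the magnetic energy, but
the energy does not control any Lebesgue norm of $\j$. The difficulty is that
the leading part of the force has size $|\j|\,|B_n|$, where $B_n$ is the normal
field. Conceivably, the current could be large only where $B_n$ is small, and
conversely.

For a flat sheet that is invariant in one direction, this is ruled out by
Cotlar's identity \cite{Cotlar} for the Hilbert transform,
$(Hf)^2-f^2=2H(fHf)$. Indeed, it implies $\|f\|_{2p}^2\le C_p\|fHf\|_p$ for
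$1<p<\infty$. For a general flat sheet, $H$ is replaced by the Riesz transform,
for which the identity fails \cite[Section 2]{Banuelos}. Substitutes were
developed recently in \cite{Banuelos,BO}, with the aim of bounding the norm of
the Riesz transform from above. To our knowledge, no $L^p$ lower bound of the
above kind was available in two dimensions.

In this article we prove such a bound for $p\ge5/4$ and transfer it to closed
surfaces. This turns the continuity estimate of \cite{RV} into an equivalence.
We follow the classical strategy of composing a harmonic gradient with a
special function \cite{SW,Pichorides,BO}. The additional ingredient is a family
of Jacobians that integrate to zero on each horizontal plane. The vanishing of
such integrals is standard. What matters here is that they compensate for the
lack of subharmonicity of our special functions.

Section~\ref{sec:force} states the results and proves the two-sided estimate.
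Section~\ref{sec:costs} applies it to coil optimization.
Section~\ref{sec:example} constructs currents for which the estimate
degenerates, and Section~\ref{sec:summary} lists what remains open.

\section{Laplace force on a surface}\label{sec:force}

\subsection{Limit definition of the force, and what is known about it}

Let $S\subset\R^3$ be a smooth compact connected surface without boundary, of
any genus, with outward unit normal $\n$. A tangent field $\j$ on $S$ generates
the magnetic field
\[
\B(\j)(\y)=\int_S\j(\x)\times\frac{\y-\x}{|\y-\x|^3}\,dS(\x),
\qquad \y\notin S,
\]
in units where $\mu_0=4\pi$. Following \cite{RV}, for $\y\in S$ and small
$\eps>0$ we put
\[
\L_\eps(\j_1,\j_2)(\y)=\tfrac12\,\j_1(\y)\times
\big[\B(\j_2)(\y+\eps\n(\y))+\B(\j_2)(\y-\eps\n(\y))\big].
\]

We use two classical facts about the gradient of the single layer potential
\cite{FJR,HMT}, applied to each component of $\j$. There is $\eps_0>0$ such
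that, for $1<q<\infty$ and $\j\in L^q$,
\begin{equation}\label{eq:max}
\Big\|\sup_{0<|\eps|<\eps_0}|\B(\j)(\cdot+\eps\n)|\Big\|_{L^q(S)}
\le C\|\j\|_{L^q(S)}.
\end{equation}
Furthermore, at almost every $\y\in S$,
\begin{equation}\label{eq:jump}
\B_\pm:=\lim_{\eps\downarrow0}\B(\j)(\y\pm\eps\n)
=\overline\B\pm2\pi\,\j\times\n,\qquad
\overline\B=\pv\int_S\j(\x)\times\frac{\y-\x}{|\y-\x|^3}\,dS .
\end{equation}
The principal value is the limit of the integrals over $|\y-\x|>\eps$. We can
therefore define
\[
\L(\j_1,\j_2)=\j_1\times\overline\B(\j_2),\qquad \L(\j)=\L(\j,\j).
\]
With $B_n=\overline\B\cdot\n$, the self-force splits into a tangential part
$\Lt$ and a normal part:
\begin{equation}\label{eq:split}
\L(\j)=B_n\,\j\times\n-\big(\overline\B\cdot(\j\times\n)\big)\n,
\qquad |\Lt(\j)|=|\j|\,|B_n|.
\end{equation}

These facts do not settle the following questions.
\begin{enumerate}
\item Can a current be large while its self-force is small?
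\item Exactly which currents have their force in $L^p$?
\item Is a force penalty enough to guarantee that an optimal current exists?
\end{enumerate}

\subsection{Notations}

\begin{itemize}
\item $\|\cdot\|_q$ is the $L^q$ norm on $S$ or on $\R^2$. Vectors and matrices
carry their Euclidean norms.
\item $\XX^q(S)$ is the space of real tangent fields of class $L^q$.
\item $\XX^q_0(S)$ is the closed subspace of divergence-free fields, that is,
those with $\int_S\j\cdot\nabla f\,dS=0$ for all smooth $f$. Their net poloidal
and toroidal currents are arbitrary.
\item On $\R^2$, $\Lambda=(-\Delta)^{1/2}$, and $R=(R_1,R_2)$ is the Riesz
transform,
\[
Rf(y)=\frac1{2\pi}\,\pv\int\frac{y-x}{|y-x|^3}f(x)\,dx,
\]
with symbol $-i\xi/|\xi|$. It is bounded on $L^q$, locally uniformly in
$q\in(1,\infty)$. We have $R\cdot R=-\mathrm{Id}$, $R\cdot\nabla=\Lambda$ and
$R\Lambda=-\nabla$.
\item $\MM$ is the Hardy--Littlewood maximal operator on $\R^2$.
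\end{itemize}

\subsection{Theorem: the self-force controls the current}

\begin{theorem}\label{th:main}
Let $S$ be as above.
\begin{enumerate}
\item[(a)] Let $1<q_1,q_2<\infty$ with $1/p=1/q_1+1/q_2\le1$, and let
$\j_i\in\XX^{q_i}(S)$. Then $\L_\eps(\j_1,\j_2)\to\L(\j_1,\j_2)$ almost
everywhere and in $L^p$, and
$\|\L(\j_1,\j_2)\|_p\le C\|\j_1\|_{q_1}\|\j_2\|_{q_2}$.
\item[(b)] Let $5/4\le p<\infty$. There are $c,C>0$, depending only on $S$ and
$p$, such that
\begin{equation}\label{eq:main}
c\,\|\j\|_{2p}^2\le\|\L(\j)\|_p\le C\,\|\j\|_{2p}^2
\qquad\text{for all }\j\in\XX_0^{2p}(S).
\end{equation}
\item[(c)] Let $5/4\le p<\infty$ and $\j\in\XX_0^{5/2}(S)$. Then
\[
\j\in\XX^{2p}(S)\iff\L(\j)\in L^p\iff\Lt(\j)\in L^p .
\]
\item[(d)] For $1\le p<\infty$, the infimum of $\|\L(\j)\|_p/\|\j\|_{2p}^2$
over smooth nonzero divergence-free currents is at most $\pi\sin(\pi/p)$. In
particular, for $p=1$ the lower bound in \eqref{eq:main} fails on every $S$.
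\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is classical. It follows from \eqref{eq:max}, \eqref{eq:jump},
H\"older's inequality and dominated convergence, and it gives the upper bound
in (b). Since $H^1(S)$ embeds in every $L^q(S)$ with $q<\infty$, it contains
the convergence and continuity statements of \cite[Theorem 1]{RV}, and $\L$
agrees with the force defined there. The new statements are the lower bound in
(b), the resulting characterization (c), and (d).
\end{remark}

The core of the proof is the following inequality in the plane.

\begin{theorem}\label{th:flat}
For $5/2\le q<\infty$ and every real $\theta\in L^q(\R^2)$,
\begin{equation}\label{eq:flat}
\|\theta\|_q+\|R\theta\|_q\le K_q\,\big\|\min(|\theta|,|R\theta|)\big\|_q ,
\end{equation}
where $K_q$ is bounded on bounded subsets of $[5/2,\infty)$. If $q=2p\ge12$,
then also
\begin{equation}\label{eq:8p}
\|R\theta\|_{2p}^2\le 8p\,\|\theta\,R\theta\|_p .
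\end{equation}
\end{theorem}

Theorem~\ref{th:flat} is proved in Secs.~\ref{ss:ident}--\ref{ss:large}. In
Sec.~\ref{ss:gain} we relax its assumption $\theta\in L^q$. In
Sec.~\ref{ss:local} we pass to $S$, which gives (c), and gives (b) up to a
remainder. The remainder is removed in Sec.~\ref{ss:virial}. Part (d) is proved
in Section~\ref{sec:example}.

\subsubsection{Proof: harmonic extension and two integral identities}
\label{ss:ident}

Both sides of \eqref{eq:flat} and \eqref{eq:8p} are continuous on $L^q$. By
density we may assume that $\theta\ne0$ is real and
$\hat\theta\in C_c^\infty(\R^2\setminus\{0\})$. The function
$u=-\Lambda^{-1}e^{-t\Lambda}\theta$ is harmonic in the half-space
$\{(x,t):t>0\}$. Until the end of Sec.~\ref{ss:large}, $\nabla$ and $\Delta$
act in all three variables. Write
\[
\nabla u=(v,z)\in\R^2\times\R,\qquad \rho=|v|,\qquad \zeta=|z|,\qquad M=D^2u .
\]
At $t=0$ we have $(v,z)=(R\theta,\theta)$. The matrix $M$ is symmetric and
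traceless. All derivatives of $u$ decay faster than any power of $|x|+t$. By
analyticity, the set $\{\rho\zeta=0\}$ has measure zero, and pointwise
computations are made outside it.

We abbreviate
\[
\int f=\int_{\R^2}f(x,0)\,dx,\qquad
\iint f=\int_0^\infty\!\!\int_{\R^2}f(x,t)\,t\,dx\,dt ;
\]
note the weight $t$. If $f$ is $C^2$ and decays rapidly together with its first
two derivatives, Green's formula reads
\begin{equation}\label{eq:green}
\int f=\iint\Delta f .
\end{equation}

At each point we use the orthonormal frame
\[
e_1=(v_1,v_2,0)/\rho,\qquad e_2=(-v_2,v_1,0)/\rho,\qquad e_3=(0,0,z)/\zeta ,
\]
and we set $M_{ik}=e_i\cdot Me_k$. If $\alpha$ is the polar angle of $v$, then
\begin{equation}\label{eq:grads}
\nabla\rho=Me_1,\qquad \rho\nabla\alpha=Me_2,\qquad \nabla\zeta=Me_3 .
\end{equation}
Put
\[
X=|Me_1|^2,\quad Y=|Me_2|^2,\quad Z=|Me_3|^2,\quad P=Me_1\cdot Me_3 .
\]
Since $\tr M=0$, two combinations of these quantities are minors of $M$:
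\begin{equation}\label{eq:minors}
X+Y-Z=-2(M_{11}M_{22}-M_{12}^2),\qquad P=-(M_{13}M_{22}-M_{23}M_{12}).
\end{equation}
In particular,
\begin{equation}\label{eq:CS}
|X+Y-Z|\le X+Y,\qquad |P|\le\sqrt{XY}.
\end{equation}
For a function $U(\rho,\zeta)$, define
\begin{align*}
\DD U&=U_{\rho\rho}X+\rho^{-1}U_\rho Y+U_{\zeta\zeta}Z+2U_{\rho\zeta}P,\\
\NN U&=\rho^{-1}\big[U_\rho\,(X+Y-Z)+2U_\zeta P\big].
\end{align*}
As $v$ and $z$ are harmonic, $\Delta\rho=Y/\rho$ and $\Delta\zeta=0$. Hence
$\DD U$ is the Laplacian of $U(\rho,\zeta)$. By \eqref{eq:grads} and
\eqref{eq:minors}, $\NN U$ is a Jacobian: on each horizontal plane,
\begin{equation}\label{eq:jac}
dU\wedge d\alpha=-\tfrac12\,\NN U\;dx_1\wedge dx_2 .
\end{equation}

\begin{lemma}\label{lem:ident}
(i) Let $U=\rho^a\zeta^b$ with $a>1$, and with either $1<b\le2$ or $b=0$. Then
\[
\iint\DD U=\int U,\qquad \iint\NN U=0,
\]
and the integrals converge absolutely.

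(ii) Let $W=(\rho^2+3\rho\zeta)^p$ with $p\ge6$. Then $\iint\DD W\le\int W$.
\end{lemma}

\begin{proof}
For $0<\eps\le1$ let $\rho_\eps=(\rho^2+\eps^2)^{1/2}$ and
$\zeta_\eps=(\zeta^2+\eps^2)^{1/2}$. We first check that
\begin{equation}\label{eq:integrable}
\iint\rho^{a-2}(X+Y)<\infty,\qquad \iint\zeta^{b-2}Z<\infty
\qquad(a,b>1).
\end{equation}
For $a\ge2$ the first bound is clear. For $1<a<2$ we have
\[
\Delta\rho_\eps^a
=a\rho_\eps^{a-2}\big(X+Y+(a-2)\rho^2\rho_\eps^{-2}X\big)
\ge a(a-1)\rho_\eps^{a-2}(X+Y),
\]
and $0\le\rho_\eps^a-\eps^a\le\rho^a$. It suffices to apply \eqref{eq:green} to
$\rho_\eps^a-\eps^a$ and use Fatou's lemma. The second bound follows in the
same way from $\Delta\zeta_\eps^b\ge b(b-1)\zeta_\eps^{b-2}Z$, valid for
$1<b<2$.

(i) Let $U_\eps=(\rho_\eps^a-\eps^a)\zeta_\eps^b$. Then $U_\eps=\rho^2F$, where
$F$ is a smooth function of $(v,z)\in\R^3$. Hence \eqref{eq:green} gives
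$\iint\DD U_\eps=\int U_\eps$. The one-form
$U_\eps\,d\alpha=F\,(v_1dv_2-v_2dv_1)$ is smooth and rapidly decaying on each
horizontal plane. By Stokes' theorem and \eqref{eq:jac},
$\iint\NN U_\eps=0$.

As $\rho$ and $\zeta$ are bounded, we have, uniformly in $\eps$,
\begin{gather*}
|\partial_\rho^2U_\eps|+\rho^{-1}|\partial_\rho U_\eps|\le C(1+\rho^{a-2}),
\qquad |\partial_\zeta^2U_\eps|\le Cb\,\zeta^{b-2},\\
|\partial_\rho\partial_\zeta U_\eps|+\rho^{-1}|\partial_\zeta U_\eps|\le C .
\end{gather*}
Together with \eqref{eq:CS}, this gives
\[
|\DD U_\eps|+|\NN U_\eps|\le
C\big(|M|^2+\rho^{a-2}(X+Y)+b\,\zeta^{b-2}Z\big).
\]
We conclude by \eqref{eq:integrable} and dominated convergence.

(ii) The function $W(\rho,\zeta_\eps)=\rho^p(\rho+3\zeta_\eps)^p$ is $C^2$ in
$(v,z)$, and \eqref{eq:green} applies to it. Its Laplacian contains the term
$W_\zeta(\rho,\zeta_\eps)\,\eps^2\zeta_\eps^{-3}Z$, which is nonnegative and
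which we discard. The sum of the other terms is bounded by $C|M|^2$ and tends
to $\DD W$ almost everywhere. Let $\eps\to0$.
\end{proof}

For $U=\rho^q$ with $q>2$, the lemma gives
\begin{gather}
\iint\rho^{q-2}(X+Y-Z)=0,\label{eq:equi}\\
\int\rho^q=q\iint\rho^{q-2}\big((q-1)X+Y\big)\le q(q-1)\iint\rho^{q-2}Z .
\label{eq:rhoq}
\end{gather}
We also need a test for the sign of a combination of $X$, $Y$, $Z$ and $P$.

\begin{lemma}\label{lem:alg}
Let $Q_1,\dots,Q_4$ be real numbers such that $Q_1+Q_2+Q_3\ge0$ and
\[
\sigma:=Q_1Q_2+(Q_1+Q_2)Q_3-Q_4^2\ge0 .
\]
Then $Q_1X+Q_2Y+Q_3Z+2Q_4P\ge0$.
\end{lemma}

\begin{proof}
Let $Q$ be the symmetric matrix which, in the frame $(e_i)$, has diagonal
$(Q_1,Q_2,Q_3)$, entries $Q_4$ in positions $(1,3)$ and $(3,1)$, and zeros
elsewhere. The expression to be bounded is $\tr(QM^2)$. Since
$(\tr Q)^2-|Q|^2=2\sigma$, we have $\tr Q\ge|Q|$. A traceless symmetric
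$3\times3$ matrix satisfies $\tr M^4=\frac12|M|^4$, so that
$\big|M^2-\frac12|M|^2\,\mathrm{Id}\big|=\frac12|M|^2$. By the Cauchy--Schwarz
inequality, $\tr(QM^2)\ge\frac12|M|^2(\tr Q-|Q|)\ge0$.
\end{proof}

\subsubsection{Proof: small exponents}\label{ss:small}

Let $5/2\le q\le12$. We can write $q=a+b$ with $(a,b)$ in the compact set
\[
\Gamma=\big(\{\tfrac65\}\times[\tfrac{13}{10},2]\big)
\cup\big([\tfrac65,10]\times\{2\}\big).
\]
Put $\gamma=\sqrt{a-1}$. We claim that, on $\Gamma$,
\begin{equation}\label{eq:cond}
(4b-2)a\gamma>a^2+b\gamma^2 .
\end{equation}
At $(\frac65,\frac{13}{10})$ this reads $96/(25\sqrt5)>17/10$, which holds
because $192^2=36864>36125=5\cdot85^2$. The difference of the two sides
increases with $b$, so the first segment is covered. For $b=2$,
\eqref{eq:cond} is equivalent to $(a/\gamma-3)^2<7$. This holds on the second
segment, where $a/\gamma=\gamma+1/\gamma\in[2,\frac{10}3]$.

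Let $\kappa=a(\gamma-1)^2=a^2-2a\gamma$. For $\eta\in(0,1)$ set
\[
A_1=2b(b-1),\qquad A_2=2a\gamma-\eta\kappa,\qquad A_3=b(\kappa+b\gamma^2).
\]
For $\eta=0$, the inequality
\begin{equation}\label{eq:cond2}
A_1A_2>(1+2\eta)A_3
\end{equation}
is the same as \eqref{eq:cond}. By compactness we can fix $\eta\in(0,1)$ such
that \eqref{eq:cond2} holds on all of $\Gamma$. Define
\[
s_0=\sqrt{A_1/A_2},\qquad \lambda=s_0^{\,b-1}\sqrt{A_3/(1+2\eta)} .
\]
Then $\lambda$ is positive and continuous on $\Gamma$, hence bounded below.

Take $U=\rho^a\zeta^b$ and $s=\zeta/\rho$. From the definitions of $\DD$ and
$\NN$,
\begin{multline}\label{eq:comb}
\DD U-\gamma\,\NN U+\lambda\rho^{q-2}\big(X+Y-(1+\eta)Z\big)\\
=\rho^{q-2}(Q_1X+Q_2Y+Q_3Z+2Q_4P),
\end{multline}
where
\begin{align*}
Q_1&=a\gamma(\gamma-1)s^b+\lambda, &
Q_3&=b(b-1)s^{b-2}+a\gamma s^b-(1+\eta)\lambda,\\
Q_2&=a(1-\gamma)s^b+\lambda, &
Q_4&=b(a-\gamma)s^{b-1}.
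\end{align*}
We have
\begin{gather*}
Q_1+Q_2=\kappa s^b+2\lambda,\qquad
Q_1Q_2=-a\gamma\kappa s^{2b}+\lambda\kappa s^b+\lambda^2,\\
Q_4^2=b^2(\kappa+\gamma^2)s^{2b-2}.
\end{gather*}
The first formula shows that $Q_1+Q_2+Q_3>0$. In $\sigma$ the terms in $s^{2b}$
cancel. Writing $s=s_0e^\tau$, we are left with
\begin{align*}
\sigma&=\lambda\big(A_1s^{b-2}+A_2s^b\big)-(1+2\eta)\lambda^2-A_3s^{2b-2}\\
&=2\lambda s^{b-1}\Big[\sqrt{A_1A_2}\,\cosh\tau
-\sqrt{(1+2\eta)A_3}\,\cosh\big((b-1)\tau\big)\Big].
\end{align*}
This is positive, by \eqref{eq:cond2} and because $0<b-1\le1$. By
Lemma~\ref{lem:alg}, the expression \eqref{eq:comb} is nonnegative. We
integrate it and use Lemma~\ref{lem:ident}(i), \eqref{eq:equi} and
\eqref{eq:rhoq}:
\begin{equation}\label{eq:small}
\int\rho^a\zeta^b\ \ge\ \eta\lambda\iint\rho^{q-2}Z\ \ge\
\frac{\eta\lambda}{q(q-1)}\int\rho^q .
\end{equation}

Let $g=\min(|\theta|,|R\theta|)$ and $N=\|\theta\|_q+\|R\theta\|_q$. Since
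$a,b\ge1$, H\"older's inequality bounds the left side of \eqref{eq:small} by
$\|g\|_qN^{q-1}$. Since $\theta=-R\cdot R\theta$, we also have
\begin{equation}\label{eq:N}
N\le C_q\|R\theta\|_q ,
\end{equation}
with $C_q$ locally bounded. This proves \eqref{eq:flat}, with one constant for
all $q\in[5/2,12]$.

\subsubsection{Proof: large exponents}\label{ss:large}

Let $q=2p\ge12$, $m=p-1\ge5$ and $w=1+3\zeta/\rho\ge1$. The function
$G=\rho^2+3\rho\zeta=\rho^2w$ satisfies $\DD G=\mathcal A$ and
$|\nabla G|^2=\rho^2\mathcal B$, where
\[
\mathcal A=2X+(1+w)Y+6P,\qquad
\mathcal B=(1+w)^2X+6(1+w)P+9Z\ge0 .
\]
For $W=G^p$ we obtain
$\DD W=p\rho^{2p-2}w^{p-2}(w\mathcal A+m\mathcal B)$.

The form $w\mathcal A+\mathcal B$ has coefficients
\[
Q_1=w^2+4w+1,\quad Q_2=w^2+w,\quad Q_3=9,\quad Q_4=3(2w+1).
\]
For these, $\sigma=w(w^3+5w^2-13w+10)$, which is positive because
$5w^2-13w+10$ has no real root. By Lemma~\ref{lem:alg},
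$w\mathcal A+m\mathcal B\ge w\mathcal A+\mathcal B\ge0$. Hence
\begin{equation}\label{eq:DW}
\DD W\ge p\rho^{2p-2}(w\mathcal A+m\mathcal B).
\end{equation}

Next we show that
\begin{equation}\label{eq:largept}
w\mathcal A+m\mathcal B+9m(X+Y-Z)\ \ge\ (6m+3)X+3Y .
\end{equation}
Put $d=(1+w)\sqrt X-3\sqrt Y$. The bound $|P|\le\sqrt{XY}$ gives
\[
\mathcal B+9(X+Y-Z)\ge d^2+9X,\qquad w\mathcal A\ge(2w-9)X+wY .
\]
The left side of \eqref{eq:largept} minus the right side is therefore at least
\[
(2w-12)X+(w-3)Y+m(d^2+3X)\ \ge\ 5(X+d^2)+(w-3)Y .
\]
If $w\ge3$ we are done. If $w<3$, then $9Y\le(4\sqrt X+|d|)^2\le17(X+d^2)$, so
that $(3-w)Y\le2Y\le5(X+d^2)$. This proves \eqref{eq:largept}.

The right side of \eqref{eq:largept} equals $3\big((q-1)X+Y\big)$. We multiply
\eqref{eq:largept} by $p\rho^{2p-2}$ and integrate. Lemma~\ref{lem:ident}(ii),
\eqref{eq:DW}, \eqref{eq:equi} and the equality in \eqref{eq:rhoq} yield
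\[
\int(\rho^2+3\rho\zeta)^p\ \ge\ \frac32\int\rho^{2p}.
\]
By Minkowski's inequality,
\[
\big((3/2)^{1/p}-1\big)\|R\theta\|_{2p}^2\le3\|\theta R\theta\|_p .
\]
As $(3/2)^{1/p}-1\ge p^{-1}\log(3/2)>3/(8p)$, this proves \eqref{eq:8p}.
Finally $\|\theta R\theta\|_p\le\|g\|_qN$, so \eqref{eq:flat} follows from
\eqref{eq:N}. The proof of Theorem~\ref{th:flat} is complete.

\subsubsection{Proof: gain of integrability}\label{ss:gain}

Theorem~\ref{th:flat} assumes that $\theta\in L^q$. Mollification does not
preserve the smallness of $\min(|\theta|,|R\theta|)$, so relaxing this
assumption takes a separate argument. We use the conjugation by complex powers
of a weight due to Coifman, Rochberg and Weiss \cite{CRW}. Moving an exponent
by means of a small commutator is in the spirit of \cite{IS}.

Two facts on Muckenhoupt weights are needed.
\begin{itemize}
\item If $f\ne0$ and $\MM f<\infty$ a.e., then $(\MM f)^{1/2}$ is an $A_1$
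weight, with an absolute bound on its $A_1$ constant \cite{CR}.
\item For $1<r<\infty$, $R$ is bounded on $L^r$ with any $A_r$ weight. The
bound depends only on $r$ and on a bound for the $A_r$ constant \cite{CoFe}.
\end{itemize}

\begin{lemma}\label{lem:gain}
Let $5/2\le q<\infty$ and let $\theta\in L^{5/2}(\R^2)$ be real. If
$g=\min(|\theta|,|R\theta|)$ is in $L^q$, then $\theta\in L^q$.
\end{lemma}

\begin{proof}
Assume $\theta\ne0$. The norms $\|g\|_r$ are bounded for $r\in[5/2,q]$. Let $J$
be the interval of those $r\in[5/2,q]$ for which $\theta\in L^r$. By
Theorem~\ref{th:flat}, $\|\theta\|_r$ is bounded on $J$. By Fatou's lemma, $J$
has a largest element $r$. Suppose that $r<q$.

For $k\ge1$ let $\mu=\min(\MM\theta,k)^{1/2}$. This weight is bounded, and it
is bounded away from zero on compact sets. As the minimum of an $A_1$ weight
and a constant, it is in $A_1$ uniformly in $k$. Its powers with exponent in
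$[-1,1]$ are then uniformly in $A_2\subset A_r$. For bounded $f$ with compact
support and complex $\nu$ with $|\nu|\le1/r$, it follows that
\[
\|\mu^\nu R(\mu^{-\nu}f)\|_r\le C\|f\|_r ,
\]
with $C$ independent of $k$. The pairing of $\mu^\nu R(\mu^{-\nu}f)$ with a
bounded, compactly supported field is holomorphic in $\nu$. The Schwarz lemma
therefore gives $\|\mu^\nu R(\mu^{-\nu}f)-Rf\|_r\le C'|\nu|\,\|f\|_r$.
Replacing $f$ by $\mu^\nu f$, we get
\[
\|\mu^\nu Rf-R(\mu^\nu f)\|_r\le C'\nu\,\|\mu^\nu f\|_r,
\qquad 0<\nu\le1/r .
\]
As $\mu$ is bounded, this extends by density to $f=\theta$.

Now apply \eqref{eq:flat} to $\mu^\nu\theta\in L^r$:
\[
\|\mu^\nu\theta\|_r\le K_r\|\mu^\nu g\|_r+K_rC'\nu\,\|\mu^\nu\theta\|_r .
\]
Choose $\nu\in(0,1/r]$, independently of $k$, so that $K_rC'\nu\le\frac12$ and
$\tilde r:=r/(1-\nu/2)\le q$. By H\"older's inequality,
\[
\|\mu^\nu\theta\|_r\le2K_r\|\MM\theta\|_r^{\nu/2}\,\|g\|_{\tilde r}<\infty .
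\]
Let $k\to\infty$ and use $|\theta|\le\MM\theta$. We find
$\theta\in L^{r(1+\nu/2)}$. Since $r<r(1+\nu/2)\le q$, this contradicts the
choice of $r$.
\end{proof}

\subsubsection{Proof: from the plane to the surface}\label{ss:local}

Let $D$ be the unit disc. Around any point of $S$ there is a smooth isothermal
parametrization \cite{Chern}, that is, an embedding $\rr:\overline D\to S$ with
\[
|\partial_1\rr|=|\partial_2\rr|=h>0,\qquad
\partial_1\rr\times\partial_2\rr=h^2\,\n .
\]
For $\j\in\XX_0^{5/2}(S)$, write
$\j\circ\rr=h^{-2}(J_1\partial_1\rr+J_2\partial_2\rr)$. The planar field
$(J_1,J_2)$ is divergence-free in $D$. There is thus a unique current potential
$\Phi\in W^{1,5/2}(D)$ of mean zero such that
\begin{equation}\label{eq:potential}
\j\circ\rr=h^{-2}(\partial_2\Phi\,\partial_1\rr-\partial_1\Phi\,\partial_2\rr),
\qquad |\j|\circ\rr=h^{-1}|\nabla\Phi| .
\end{equation}
Fix $\varphi\in C_c^\infty(D)$ with $0\le\varphi\le1$ and $\varphi=1$ near $0$,
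and let $\Sigma$ be its support.

\begin{lemma}\label{lem:kernel}
There is a kernel ${\bf k}$, independent of $\j$, with
$|{\bf k}(y,\x)|\le C|\rr(y)-\x|^{-1}$, such that for almost every $y\in\Sigma$
\[
h(y)B_n(\rr(y))=\pv\int_D\nabla\Phi(x)\cdot\frac{y-x}{|y-x|^3}\,dx
+\int_S{\bf k}(y,\x)\cdot\j(\x)\,dS .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:jump}, the region $S\setminus\rr(D)$ contributes a bounded kernel.
On $\rr(D)$ we have $\j\,dS=d\rr_x(J)\,dx$, with
$J=(\partial_2\Phi,-\partial_1\Phi)(x)$. The distances $|\rr(y)-\rr(x)|$ and
$|y-x|$ are comparable, and Taylor's formula gives
\begin{gather*}
d\rr_x=d\rr_y+O(|y-x|),\qquad \rr(y)-\rr(x)=d\rr_y(y-x)+O(|y-x|^2),\\
|\rr(y)-\rr(x)|=h(y)|y-x|+O(|y-x|^2).
\end{gather*}
Moreover,
\[
\n(\rr(y))\cdot\big(d\rr_y(J)\times d\rr_y(y-x)\big)
=h(y)^2\,\nabla\Phi(x)\cdot(y-x).
\]
The integrand of $h(y)B_n(\rr(y))$ is therefore the stated one, up to an error
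which is linear in $J$ and of size $O(|J|/|y-x|)$.

It remains to compare the truncations $|\rr(y)-\rr(x)|>\eps$ and
$h(y)|y-x|>\eps$. They differ on a set of area $O(\eps^3)$, on which $|y-x|$ is
comparable to $\eps$. By the Cauchy--Schwarz inequality, this set contributes
at most $C\eps^{1/2}\big(\MM(1_D|J|^2)(y)\big)^{1/2}$. For almost every $y$
this tends to zero.
\end{proof}

Let $\theta=R\cdot\nabla(\varphi\Phi)\in L^{5/2}(\R^2)$. Then
$R\theta=-\nabla(\varphi\Phi)$, which vanishes outside $\Sigma$. By
Lemma~\ref{lem:kernel}, almost everywhere on $\Sigma$,
\begin{equation}\label{eq:localpair}
R\theta=-\varphi\nabla\Phi+E_1\j,\qquad
2\pi\theta=\varphi h\,B_n\circ\rr+E_2\j ,
\end{equation}
where $E_1\j=-\Phi\nabla\varphi$ and
\begin{align*}
E_2\j(y)={}&2\pi R\cdot(\Phi\nabla\varphi)(y)
-\varphi(y)\int_S{\bf k}(y,\x)\cdot\j(\x)\,dS\\
&+\int_D\big(\varphi(x)-\varphi(y)\big)\nabla\Phi(x)\cdot\frac{y-x}{|y-x|^3}\,dx .
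\end{align*}
The maps $\j\mapsto E_i\j(y)$ are linear and bounded on $\XX_0^{5/2}(S)$,
uniformly in $y\in\Sigma$. Indeed, Morrey's inequality bounds the
$C^{0,1/5}$ norm of the compactly supported field $\Phi\nabla\varphi$, and
hence the supremum of its Riesz transform. The kernels of the two remaining
integrals are $O(1/\mathrm{distance})$, so they are uniformly in $L^{5/3}$.

Write $e(\j)=|E_1\j|+|E_2\j|$. This is a bounded function on $\Sigma$. By
dominated convergence, for every $p\ge5/4$,
\begin{equation}\label{eq:compact}
\j_k\rightharpoonup0\ \text{in }\XX_0^{2p}(S)
\quad\Longrightarrow\quad \|e(\j_k)\|_{L^{2p}(\Sigma)}\to0 .
\end{equation}

By \eqref{eq:split}, $\min(|\j|,|B_n|)\le|\Lt(\j)|^{1/2}$. With
\eqref{eq:potential} and \eqref{eq:localpair}, this gives, a.e.\ on $\R^2$,
\[
\min(|\theta|,|R\theta|)\le
\big(C\,|\Lt(\j)|^{1/2}\circ\rr+e(\j)\big)\,1_\Sigma .
\]
Assume that $\Lt(\j)\in L^p$, with $p\ge5/4$. Lemma~\ref{lem:gain} shows that
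$\theta\in L^{2p}$, and Theorem~\ref{th:flat} then yields
\[
\|\varphi\nabla\Phi\|_{2p}\le
C\big(\|\Lt(\j)\|_p^{1/2}+\|e(\j)\|_{L^{2p}(\Sigma)}\big).
\]
Finitely many sets of the form $\rr(\{\varphi=1\})$ cover $S$. Indexing them by
$l$, we obtain $\j\in\XX^{2p}(S)$ and
\begin{equation}\label{eq:almost}
\|\j\|_{2p}\le C\,\|\Lt(\j)\|_p^{1/2}+C\sum_l\|e_l(\j)\|_{L^{2p}(\Sigma_l)} .
\end{equation}
The other implications in (c) follow from (a) and from $|\Lt|\le|\L|$. This
proves (c).

\subsubsection{Proof: removing the remainder}\label{ss:virial}

The normal force enters only at this stage, through the Maxwell stress tensor
$T=\B\otimes\B-\frac12|\B|^2\,\mathrm{Id}$. Formulas \eqref{eq:stress} and
\eqref{eq:virial} below are classical for smooth fields; see \cite{PHK} and
\cite{CF} for their general context. We verify them at the regularity that we
need.

\begin{lemma}\label{lem:virial}
(i) If $\j\in\XX^2_0(S)$ and $\L(\j)=0$, then $\j=0$.

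(ii) If $1<p<\infty$ and $\j_k\rightharpoonup\j$ in $\XX_0^{2p}(S)$, then
$\L(\j_k)\rightharpoonup\L(\j)$ in $L^p$.
\end{lemma}

\begin{proof}
Let $\j\in\XX_0^2(S)$. Outside $S$, the vector potential
$\int_S\j(\x)|\y-\x|^{-1}dS$ is harmonic and divergence-free. Its curl $\B$ is
therefore curl-free and divergence-free there, and so $\mathrm{div}\,T=0$. At
infinity $\B=O(|\y|^{-2})$. Near $S$, \eqref{eq:max} gives, for small $\eps$,
\begin{equation}\label{eq:layer}
\int_{\mathrm{dist}(\y,S)<\eps}|\B|^2\le C\eps\,\|\j\|_2^2 .
\end{equation}
By \eqref{eq:jump} and \eqref{eq:split}, the one-sided limits of $T$ satisfy
\[
(T_+-T_-)\n
=4\pi\big[B_n\,\j\times\n-\big(\overline\B\cdot(\j\times\n)\big)\n\big]
=4\pi\L(\j).
\]
Let $\w$ be a smooth field on $\R^3$ with bounded gradient. Apply the
divergence theorem to $T\w$ on $\{\mathrm{dist}(\cdot,S)>\eps\}$. There is no
contribution from infinity. By \eqref{eq:max} we may let $\eps\to0$ in the
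boundary terms, and we find
\begin{equation}\label{eq:stress}
4\pi\int_S\L(\j)\cdot\w\,dS=-\int_{\R^3}\tr(T\,\nabla\w).
\end{equation}

(i) The choice $\w(\x)=\x$ gives the virial identity
\begin{equation}\label{eq:virial}
8\pi\int_S\L(\j)\cdot\x\,dS=\int_{\R^3}|\B|^2 .
\end{equation}
If $\L(\j)=0$, then $\B=0$, and $\j=0$ by \eqref{eq:jump}.

(ii) The fields $\B(\j_k)$ converge to $\B(\j)$ pointwise outside $S$. At
distance at least $\eps$ from $S$ they are bounded by $C_\eps(1+|\y|)^{-2}$.
In view of \eqref{eq:layer}, they converge strongly in $L^2(\R^3)$. By
\eqref{eq:stress}, $\L(\j_k)\to\L(\j)$ against smooth test fields. By (a) the
sequence is bounded in $L^p$, so it converges weakly.
\end{proof}

Suppose now that the lower bound in \eqref{eq:main} fails for some $p\ge5/4$.
Then there are $\j_k\in\XX_0^{2p}(S)$ with $\|\j_k\|_{2p}=1$ and
$\|\L(\j_k)\|_p\to0$. Along a subsequence, $\j_k\rightharpoonup\j$. By
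Lemma~\ref{lem:virial}, $\L(\j)=0$, and hence $\j=0$. Then \eqref{eq:compact}
and \eqref{eq:almost} give $\|\j_k\|_{2p}\to0$, a contradiction. This proves
(b).

\section{Consequences for cost functions}\label{sec:costs}

The regularizing term of {\tt REGCOIL} is $\chi_\j^2=\int_S|\j|^2$, and the
first force objective of \cite{RV} is $\chi_F^2=\int_S|\L(\j)|^2$. For
$\j\in\XX_0^{5/2}(S)$, Theorem~\ref{th:main} with $p=2$ gives
\[
c\int_S|\j|^4\,dS\le\chi_F^2\le C\int_S|\j|^4\,dS,
\qquad\text{and so}\qquad \chi_\j^2\le C\chi_F .
\]
The force objective is thus equivalent to a quartic penalty on the current.
This is a rigorous form of the regularizing effect seen in the simulations of
\cite{RV}.

It also yields optimal currents. Let the plasma boundary $S_P$ be a smooth
closed surface disjoint from $S$, with unit normal $\n_P$, and let
$\chi_B^2(\j)=\int_{S_P}(\B(\j)\cdot\n_P)^2$. Given finitely many smooth
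tangent fields ${\bf h}_i$ and numbers $I_i$, let
\[
\mathcal J=\Big\{\j\in\XX_0^{5/2}(S):\ \int_S\j\cdot{\bf h}_i\,dS=I_i
\ \text{for all }i\Big\}.
\]
If $S$ is a torus and the ${\bf h}_i$ form a basis of its harmonic fields,
these constraints prescribe the net poloidal and toroidal currents.

\begin{corollary}\label{cor:exist}
Let $f:[0,\infty)\to[0,\infty]$ be convex, nondecreasing and lower
semicontinuous. Assume that $f(s)\ge cs^p-C$ for some $c,C>0$ and some
$5/4\le p<\infty$. If the cost
\[
\chi^2(\j)=\chi_B^2(\j)+\int_Sf(|\L(\j)|)\,dS
\]
is finite somewhere on $\mathcal J$, then it attains its minimum on
$\mathcal J$. Every current of finite cost belongs to $\XX^{2p}(S)$.
\end{corollary}

\begin{proof}
A bound on the cost bounds $\|\L(\j)\|_p$. By Theorem~\ref{th:main}(c), the
current is then in $\XX^{2p}(S)$, and by (b) its norm there is bounded. A
minimizing sequence therefore has a subsequence $\j_k\rightharpoonup\j$ in
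$\XX_0^{2p}(S)$, and $\j\in\mathcal J$. On $S_P$ the fields converge pointwise
and boundedly, so $\chi_B^2(\j_k)\to\chi_B^2(\j)$. By
Lemma~\ref{lem:virial}(ii), $\L(\j_k)\rightharpoonup\L(\j)$ in $L^p$. The
functional ${\bf F}\mapsto\int_Sf(|{\bf F}|)$ is convex, and it is lower
semicontinuous on $L^p$ by Fatou's lemma. It is thus weakly lower
semicontinuous, and $\j$ is a minimizer.
\end{proof}

The corollary applies to positive multiples of $f(s)=s^2$. It also applies to
the second objective of \cite{RV}, the barrier
\[
f_e(s)=\frac{(s-c_0)_+^2}{1-(s-c_0)_+/(c_1-c_0)}\quad(s<c_1),\qquad
f_e(s)=+\infty\quad(s\ge c_1),
\]
where $0\le c_0<c_1$. For the barrier every $p$ is allowed, so the minimizers
lie in $L^q$ for all finite $q$.

\begin{remark}
The existence question in \cite{RV} was posed in $H^1$. We obtain minimizers in
the Lebesgue space determined by the cost, and we do not claim that they belong
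to $H^1$. By \eqref{eq:main}, no $L^p$ norm of the force with $p<\infty$ can
control the $H^1$ norm.
\end{remark}

\section{Examples of currents with small force}\label{sec:example}

\subsection{Setup}

We first record that the normal force is of lower order. On a smooth surface,
$|\n(\y)\cdot(\y-\x)|\le C|\y-\x|^2$ and
$|\n(\y)\cdot\j(\x)|\le C|\y-\x|\,|\j(\x)|$. Expanding the double cross product
$\n(\y)\times(\j(\x)\times(\y-\x))$ and using \eqref{eq:split}, we get
\begin{equation}\label{eq:normal}
|\n\cdot\L(\j)|(\y)\le|\j(\y)|\,|\n\times\overline\B|(\y)
\le C\,|\j(\y)|\int_S\frac{|\j(\x)|}{|\y-\x|}\,dS .
\end{equation}

Our examples are built from powers of a complex variable, which are the usual
test functions for the Hilbert transform \cite{Pichorides}. Let $1\le p<\infty$,
$\beta=1/(2p)$ and $0<\delta<1$. Take $\rr$, $h$, $\varphi$ and $\Sigma$ as in
Sec.~\ref{ss:local}, and set
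\[
u_\delta(x,t)=\frac{\re\,(x_1+i(t+\delta))^{1-\beta}}{1-\beta},\qquad
\psi_\delta=\varphi\,u_\delta(\cdot,0),\qquad \omega=x_1+i\delta .
\]
Define $\j_\delta$ by \eqref{eq:potential}, with $\psi_\delta$ in place of
$\Phi$, and extend it by zero. This current is smooth and divergence-free.

Uniformly in $\delta$, we have
\begin{equation}\label{eq:expair}
\nabla\psi_\delta=\varphi\,(\re\omega^{-\beta},0)+O(1),\qquad
\Lambda\psi_\delta=\varphi\,\im\omega^{-\beta}+O(1).
\end{equation}
The first formula is immediate. For the second, let
$F=\varphi(x)\varphi_0(t)u_\delta(x,t)$, where $\varphi_0$ is smooth, equals
$1$ near $0$ and vanishes for $t\ge1$. As $u_\delta$ is harmonic,
$|\Delta_{x,t}F|\le Ct^{-\beta}$. Integrating the $t$-derivative of
$e^{-t\Lambda}(\partial_t+\Lambda)F$ gives
\[
\Lambda\psi_\delta+\varphi\,\partial_tu_\delta(\cdot,0)
=-\int_0^1e^{-t\Lambda}\Delta_{x,t}F(\cdot,t)\,dt .
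\]
The right side is bounded, because $e^{-t\Lambda}$ is a contraction on
$L^\infty$. Since $\partial_tu_\delta(\cdot,0)=-\im\omega^{-\beta}$, this proves
\eqref{eq:expair}.

\subsection{Proof of Theorem~\ref{th:main}(d)}

We have $|\j_\delta|\circ\rr\le C|x_1|^{-1/2}$. Integrating first in $x_2$, one
sees that $\int_D|x_1|^{-1/2}|y-x|^{-1}dx$ is bounded for $y\in D$. Hence the
integral in \eqref{eq:normal} and the last term in Lemma~\ref{lem:kernel} are
both $O(1)$ on $\Sigma$. In particular,
$hB_n\circ\rr=2\pi\Lambda\psi_\delta+O(1)$. By \eqref{eq:split} and
\eqref{eq:expair}, on $\Sigma$,
\begin{align*}
|\j_\delta|\circ\rr&=h^{-1}\varphi\,|\re\omega^{-\beta}|+O(1),\\
|\L(\j_\delta)|\circ\rr&=\pi h^{-2}\varphi^2\,|\im\omega^{-1/p}|
+O(|\omega|^{-\beta}).
\end{align*}
The errors are bounded in $L^{2p}$ and $L^p$ respectively. Outside
$\rr(\Sigma)$, the current and the force vanish.

Now $|\omega^{-\beta}|^{2p}=|\omega^{-1/p}|^p=|\omega|^{-1}$. The argument of
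$\omega$ tends to $0$ as $x_1/\delta\to+\infty$, and to $\pi$ as
$x_1/\delta\to-\infty$. Let
$I=\int(\varphi^{2p}h^{2-2p})(0,x_2)\,dx_2>0$. Since $dS=h^2dx$, as
$\delta\to0$ we obtain
\[
\frac{\|\j_\delta\|_{2p}^{2p}}{\log(1/\delta)}
\to\big(1+\cos^{2p}(\pi\beta)\big)I,\qquad
\frac{\|\L(\j_\delta)\|_p^p}{\log(1/\delta)}\to\pi^p\sin^p(\pi/p)\,I .
\]
The ratio $\|\L(\j_\delta)\|_p/\|\j_\delta\|_{2p}^2$ thus has a limit which is
at most $\pi\sin(\pi/p)$. This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
The same computation with $\theta=\Lambda\psi_\delta$ shows that the constant
in \eqref{eq:8p} cannot be smaller than $2/\sin(\pi/p)\ge2p/\pi$. The linear
growth in $p$ is therefore optimal.
\end{remark}

\begin{remark}
Part (b) is false without the divergence constraint. Let $S$ be the unit sphere
and $\j=\nabla f$. The truncated integral defining $B_n(\y)$ equals
\[
\int_S(\n\times\nabla f)\cdot\nabla_\x\min(|\y-\x|^{-1},\eps^{-1})\,dS .
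\]
It vanishes, because $\n\times\nabla f$ is divergence-free. Now take for $f$ a
rescaled bump of height and radius $\delta$. By \eqref{eq:normal},
$\|\L(\j)\|_p\le C\delta\,\|\j\|_{2p}^2$.
\end{remark}

\section{Summary, conclusions and future work}\label{sec:summary}

For divergence-free currents on a smooth closed surface and $5/4\le p<\infty$,
the $L^p$ norm of the self-force is equivalent to the squared $L^{2p}$ norm of
the current. Among such currents of class $L^{5/2}$, the integrability of the
tangential force alone determines that of the current. It follows that the two
force objectives of \cite{RV} need no additional penalty for a minimizer to
exist. By contrast, the $L^1$ norm of the force, which is also used in practice
\cite{Fu}, does not control $\int|\j|^2$.

We have not decided the range $1<p<5/4$. The value $5/4$ comes from the choice
of monomials in Sec.~\ref{ss:small}, and we do not claim that it is optimal. In
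the one-dimensional model, Cotlar's identity covers every $p>1$. A second open
point is the size of the constant $c$ in \eqref{eq:main}, which we obtained by
compactness. An explicit bound in terms of the geometry of the CWS would tell
how much force reduction is possible on a given surface.

\end{document}
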